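\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{D_{\rm KL}}

\title[Beta-Jacobi and beta-Laguerre ensembles]{\bf A short proof of the
approximation of Beta-Jacobi ensembles by Beta-Laguerre ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $\beta>0$ and consider a beta-Jacobi ensemble $\lambda$ with parameters
$a_1,a_2>\frac{\beta}{2}(m-1)$ and a beta-Laguerre ensemble $\mu$ with parameter
$a_1$, both of size $m$. A theorem of Ma and Shen says that, as $a_2\to\infty$,
the total variation and Kullback-Leibler distances between $2(a_1+a_2)\lambda$
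and $\mu$ tend to zero if $a_1m=o(a_2)$, and stay away from zero if
$a_1m/a_2\to\sigma>0$. We derive both statements from one integration by parts.
The proof gives explicit bounds, and it needs no matrix model, no asymptotics of
Gamma functions, no central limit theorem and no division into regimes.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that $P$ and $Q$ are probability measures on $\mathbb{R}^m$ with Lebesgue
densities $f$ and $g$. They will be compared in two ways.

(1). Their total variation distance is
$$\|P-Q\|_{\rm TV}=\int_{\mathbb{R}^m}|f(x)-g(x)|\,dx.$$

(2). Their Kullback-Leibler distance is
$$\KL(P\|Q)=\int_{\mathbb{R}^m}f(x)\log\frac{f(x)}{g(x)}\,dx.$$

Throughout the paper $\beta>0$ is fixed, $m\ge1$ is an integer, and
$$a_1,\,a_2>\frac{\beta}{2}(m-1),\qquad a:=a_1+a_2,\qquad
r:=1+\frac{\beta}{2}(m-1).$$
Put
$$w(x):=\prod_{1\le i<j\le m}|x_i-x_j|^{\beta}\prod_{i=1}^m x_i^{a_1-r}.$$
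The beta-Jacobi ensemble is the random vector
$\lambda=(\lambda_1,\dots,\lambda_m)$ whose density is proportional to
\begin{equation}\label{jacobi}
w(x)\prod_{i=1}^m(1-x_i)^{a_2-r},\qquad x\in(0,1)^m.
\end{equation}
The beta-Laguerre ensemble is the random vector $\mu=(\mu_1,\dots,\mu_m)$ whose
density is proportional to
\begin{equation}\label{laguerre}
w(x)\,e^{-\frac12\sum_{i=1}^m x_i},\qquad x\in(0,\infty)^m.
\end{equation}
The values of the normalizing constants will not be needed.

The comparison of these ensembles goes back to a question on random orthogonal
matrices. Take $\beta=1$, $m=q$, $a_1=p/2$ and $a_2=(n-p)/2$, where $q\le p$ and
$p+q\le n$. Then \eqref{jacobi} describes the squared singular values of a
$p\times q$ block of a Haar distributed matrix in $O(n)$, and \eqref{laguerre}
describes those of a $p\times q$ matrix of independent standard normals. Jiang
\cite{Jiang06} showed that $\sqrt n$ times the block is close to the Gaussian
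matrix in total variation when $p,q=o(\sqrt n)$. Jiang and Ma \cite{JM} and
Stewart \cite{Stewart} weakened the condition to $pq=o(n)$, and it is proved in
\cite{JM} that this order is sharp. More recently, Chen, Ma, Xie and Yao
\cite{CMXY} obtained the approximation in Fisher information under the same
condition. For blocks of Haar unitary matrices, which correspond to $\beta=2$,
Zhao \cite[Appendix E]{Zhao} derived a non-asymptotic upper bound from an exact
entropy identity and two moments.

For general $\beta$, Jiang \cite{Jiang13} approximated $2a_2\lambda$ by $\mu$ in
total variation when $m$ and $a_1$ tend to infinity proportionally and are
$o(\sqrt{a_2})$. Ma and Shen \cite{MS} then found the threshold. We give a new
proof of their theorem, in which $m$ and $a_1$ may depend on $a_2$ in any way
allowed by the constraints above.

\begin{thm}\label{main}
Let $\lambda$ and $\mu$ be given by \eqref{jacobi} and \eqref{laguerre}, and let
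$d$ stand for either the total variation distance or the Kullback-Leibler
distance.
\begin{itemize}
\item[(i).] If $a_1m=o(a_2)$, then
$\lim_{a_2\to\infty}d\big(\Law(2a\lambda),\Law(\mu)\big)=0$.
\item[(ii).] If $\liminf_{a_2\to\infty}a_1m/a_2>0$, in particular if
$a_1m/a_2\to\sigma>0$, then
$\liminf_{a_2\to\infty}d\big(\Law(2a\lambda),\Law(\mu)\big)>0$.
\end{itemize}
\end{thm}

In view of Pinsker's inequality
\begin{equation}\label{pinsker}
\|P-Q\|_{\rm TV}^2\le 2\KL(P\|Q),
\end{equation}
it is enough to bound the Kullback-Leibler distance from above and the total
variation distance from below. In \cite{MS}, the upper bound comes from
Stirling's formula and from three moments computed in the matrix model of Edelman
and Sutton \cite{ES}. The lower bound is reduced to three regimes of the
parameters, and in each of them the limit law of the likelihood ratio is found.
Two of the regimes require central limit theorems in the model of Dumitriu and
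Edelman \cite{DE}, together with estimates on the extreme eigenvalues. We replace
all of this by the following two inequalities.

\begin{prop}\label{bounds}
Set $N:=a_1m$, $\kappa_0:=\min\{1,\beta/2\}$ and $\kappa:=\max\{1,\beta/2\}$.
If $a_2>r$, then
\begin{equation}\label{upper}
\KL\big(\Law(2a\lambda)\|\Law(\mu)\big)\le\frac{\kappa N(N+1)}{2a(a_2-r)}.
\end{equation}
If $a\ge1$ and $N\ge1$, then
\begin{equation}\label{lower}
\|\Law(2a\lambda)-\Law(\mu)\|_{\rm TV}\ge
\frac{\kappa_0^2}{28\kappa^2}\cdot\frac{N^2}{a^2+N^2}.
\end{equation}
\end{prop}

Both inequalities are governed by the quadratic form
$$B(x):=\sum_{i=1}^m x_i^2+\beta\sum_{i<j}x_ix_j.$$
It is comparable to $(\sum_i x_i)^2$, so its mean at $x=a\lambda$ has order $N^2$
when $N\ge1$. To get \eqref{upper}, we regard the Kullback-Leibler distance as a
function $D(a)$, with $m$ and $a_1$ frozen. The variance of the log-likelihood
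ratio turns out to be exactly
$$(a_2-r)D'(a)+a^{-2}\,\E B(a\lambda).$$
Since a variance is nonnegative, this bounds $-D'(a)$, and it remains to
integrate. To get \eqref{lower}, we use a quadratic statistic whose means under
the two laws differ by exactly $a^{-1}\E B(a\lambda)$, and apply the
Cauchy-Schwarz inequality.

\begin{rmk}
The tools are classical. The integration by parts is Aomoto's method
\cite{Aomoto}; see Forrester, Rahman and Witte \cite{FRW} for the resulting loop
equations of the Jacobi and Laguerre ensembles. The variance step is the argument
behind the Cram\'er-Rao inequality. Recovering a relative entropy from its
derivative along a path is familiar from Barron \cite{Barron}, and Zhao
\cite{Zhao} telescopes over the ambient dimension in a related total variation
problem. Our quadratic statistic is a slight variant of the statistic $U_m$ of
\cite{MS}, and lower bounds on total variation from means and variances are
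standard (see \cite{Nishiyama} for the optimal one). What we add is the pair of
identities \eqref{key} and \eqref{stein} and the way they are used. We do not
recover the limit laws of the likelihood ratio found in \cite{MS}, which
Theorem \ref{main} does not require.
\end{rmk}

The rest of the paper has three parts. Section \ref{sec:prelim} contains the
integration by parts and the moment bounds that follow from it.
Proposition \ref{bounds} is proved in Section \ref{sec:prop}, and
Theorem \ref{main} in Section \ref{sec:thm}.

\section{Preliminaries}\label{sec:prelim}

Both distances are unchanged when the two vectors are divided by $2$. We therefore
work with $P_a:=\Law(a\lambda)$ and $P_\infty:=\Law(\mu/2)$. Write
$$c:=a_1+r,\qquad S_k:=\sum_{i=1}^m x_i^k,\qquad S:=S_1.$$
Since $a_2-r=a-c$, the densities of the two laws are
$$\rho_a(x)\propto w(x)\prod_{i=1}^m\Big(1-\frac{x_i}{a}\Big)^{a-c}
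\ \text{ on }(0,a)^m,\qquad
\rho_\infty(x)\propto w(x)e^{-S}\ \text{ on }(0,\infty)^m.$$
Expectation, variance and covariance under $P_a$ carry the subscript $a$. The two
lemmas of this section also cover $a=\infty$, with the convention $1/\infty=0$.

\subsection{On integration by parts.}

\begin{lem}\label{ibp}
For every polynomial $f$ on $\mathbb{R}^m$,
\begin{align}
\E_a\big[(S-N)f\big]
&=\E_a\sum_{i=1}^m x_i\Big(1-\frac{x_i}{a}\Big)\partial_if,\label{I1}\\
\E_a\Big[\Big(S_2-cS+\frac Ba\Big)f\Big]
&=\E_a\sum_{i=1}^m x_i^2\Big(1-\frac{x_i}{a}\Big)\partial_if.\label{I2}
\end{align}
Moreover,
\begin{equation}\label{I3}
\E_a[S_3-cS_2]\le\E_aB.
\end{equation}
\end{lem}

\begin{proof}
For $k\ge0$ let
$$M_k:=\frac1w\sum_{i=1}^m\partial_i(x_i^{k+1}w)
=(a_1-r+k+1)S_k+\beta\sum_{i<j}\frac{x_i^{k+1}-x_j^{k+1}}{x_i-x_j}.$$
Expanding the quotient and using $\beta(m-1)=2r-2$, we find $M_0=N$ and, for
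$k\ge1$,
$$M_k=cS_k+R_k,\qquad
R_k:=(k-1)S_k+\beta\sum_{i<j}\sum_{l=1}^{k-1}x_i^lx_j^{k-l}.$$
Note that $R_1=0$, $R_2=B$ and $R_3\ge0$. Whether $a$ is finite or not,
$$\Big(1-\frac{x_i}{a}\Big)\partial_i\log\frac{\rho_a}{w}=-\Big(1-\frac ca\Big).$$
Hence, for $k\ge1$,
\begin{align*}
\frac1{\rho_a}\sum_{i=1}^m\partial_i\Big(x_i^k\Big(1-\frac{x_i}{a}\Big)\rho_a\Big)
&=M_{k-1}-\frac{M_k}{a}-\Big(1-\frac ca\Big)S_k\\
&=M_{k-1}-S_k-\frac{R_k}{a}.
\end{align*}
Multiply by $f\rho_a$ and integrate by parts to get
\begin{equation}\label{general}
\E_a\Big[\Big(S_k-M_{k-1}+\frac{R_k}{a}\Big)f\Big]
=\E_a\sum_{i=1}^m x_i^k\Big(1-\frac{x_i}{a}\Big)\partial_if.
\end{equation}
There are no boundary terms. Indeed, as a function of $x_i$, the product
$x_i^k(1-x_i/a)\rho_a$ vanishes at $0$ and at $a$ because $a_1-r>-1$ and
$a_2-r>-1$, and it decays exponentially if $a=\infty$. The diagonals cause no
trouble either: since $\beta>0$, the factor $|x_i-x_j|^\beta$ is absolutely
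continuous in $x_i$, and its derivative is locally integrable in $x_i$, locally
uniformly in $x_j$.

The cases $k=1$ and $k=2$ of \eqref{general} are \eqref{I1} and \eqref{I2}. The
case $k=3$, $f=1$ reads $\E_a[S_3-cS_2]=\E_a[B-R_3/a]$, which gives \eqref{I3}.
\end{proof}

\subsection{On the moments of $S$ and $B$.}

\begin{lem}\label{moments}
We have
\begin{gather}
\E_aS=N,\qquad \E_a[S_2-cS]=-\frac{\E_aB}{a},\label{means}\\
\Var_aS=\Big(1-\frac ca\Big)N+\frac{\E_aB}{a^2},\label{varS}\\
\kappa_0N^2\le\E_aB\le\kappa N(N+1),\qquad
\E_aB^2\le\kappa^2\prod_{j=0}^{3}(N+j).\label{momB}
\end{gather}
\end{lem}

\begin{proof}
Taking $f=1$ in \eqref{I1} and \eqref{I2} gives \eqref{means}. Taking $f=S$ in
\eqref{I1} gives $\Var_aS=N-\E_aS_2/a$, and \eqref{varS} follows from
\eqref{means}. Taking $f=S^j$ in \eqref{I1} and using $1-x_i/a\le1$ gives
$$\E_aS^{j+1}\le(N+j)\,\E_aS^j.$$
Since $\kappa_0S^2\le B\le\kappa S^2$ on $(0,\infty)^m$ and
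$\E_aS^2\ge(\E_aS)^2=N^2$, we obtain \eqref{momB}.
\end{proof}

\section{Proof of Proposition \ref{bounds}}\label{sec:prop}

\subsection{Proof of the upper bound \eqref{upper}.}

Keep $m$ and $a_1$ fixed and let $a$ vary in $(c,\infty)$. Set $b:=a-c=a_2-r>0$
and
$$D(a):=\KL(P_a\|P_\infty),\qquad G:=\sum_{i=1}^m\log\Big(1-\frac{x_i}{a}\Big),$$
$$F(a):=\log\int_{(0,1)^m}w(t)\prod_{i=1}^m(1-t_i)^{a-c}\,dt.$$
The laws of $\lambda$ form an exponential family in $a$, with sufficient statistic
$G(a\lambda)=\sum_i\log(1-\lambda_i)$. We may differentiate under the integral
sign, since $(1-t)^{b}|\log(1-t)|^k$ is bounded on $(0,1)$, locally uniformly in
$b>0$. This gives
\begin{equation}\label{expfam}
\begin{gathered}
F'(a)=\E_aG,\qquad F''(a)=\Var_aG,\\
\Cov_a(S,G)=a\,\frac{d}{da}\,\E\sum_{i=1}^m\lambda_i=-\frac Na,
\end{gathered}
\end{equation}
where the last step uses $\E\sum_i\lambda_i=N/a$ from \eqref{means}.

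The function $w$ is homogeneous of degree $N-m$, so the normalizing integral of
$\rho_a$ is $a^Ne^{F(a)}$. Thus, on $(0,a)^m$,
$$\log\frac{\rho_a}{\rho_\infty}=S+bG-N\log a-F(a)+C,$$
where $C$ depends on neither $x$ nor $a$. Taking expectations,
$$D(a)=N+bF'(a)-N\log a-F(a)+C,$$
and therefore
$$D'(a)=bF''(a)-\frac Na.$$
Together with \eqref{varS} and \eqref{expfam}, this yields
\begin{equation}\label{key}
\begin{aligned}
\Var_a(S+bG)&=\Big(\frac{bN}{a}+\frac{\E_aB}{a^2}\Big)-\frac{2bN}{a}+b^2F''(a)\\
&=\frac{\E_aB}{a^2}+bD'(a).
\end{aligned}
\end{equation}
The left side is nonnegative, so by \eqref{momB},
\begin{equation}\label{derivative}
-D'(a)\le\frac{\kappa N(N+1)}{a^2(a-c)}\qquad\text{for all }a>c.
\end{equation}

Next we check that $D(a)\to0$ as $a\to\infty$, with $m$ and $a_1$ still fixed.
Since $1-x_i/a=\frac ba\big(1-\frac{x_i-c}{b}\big)$, we have
$\rho_a/\rho_\infty=h_a/\E_\infty h_a$, where
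$$h_a(x):=\prod_{i=1}^m e^{x_i-c}\Big(1-\frac{x_i-c}{b}\Big)_+^{b}.$$
Here $0\le h_a\le1$ because $1-u\le e^{-u}$, and $h_a\to1$ pointwise. By dominated
convergence,
$$0\le D(a)\le-\log\E_\infty h_a\to0.$$

Finally we integrate \eqref{derivative}. As $s-c\ge sb/a$ for $s\ge a$,
$$D(a)\le\kappa N(N+1)\int_a^\infty\frac{ds}{s^2(s-c)}
\le\frac{\kappa N(N+1)}{2ab}.$$
This is \eqref{upper}.\hfill$\square$

\subsection{Proof of the lower bound \eqref{lower}.}

Consider the statistic
$$T:=S_2-2cS+cN,\qquad\text{for which}\quad\partial_iT=2(x_i-c).$$
Subtracting $c$ times \eqref{I1} from \eqref{I2}, we get, for $a$ finite or
infinite,
\begin{equation}\label{stein}
\E_a\Big[\Big(T+\frac Ba\Big)f\Big]
=\E_a\sum_{i=1}^m x_i(x_i-c)\Big(1-\frac{x_i}{a}\Big)\partial_if.
\end{equation}
The choice $f=1$ and \eqref{momB} show that
\begin{equation}\label{gap}
\E_\infty T=0,\qquad \E_aT=-\frac{\E_aB}{a}\le-\frac{\kappa_0N^2}{a}.
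\end{equation}
The choice $f=T$, followed by \eqref{I3} and \eqref{means}, shows that
\begin{equation}\label{second}
\begin{aligned}
\E_a\Big[\Big(T+\frac Ba\Big)T\Big]&\le2\,\E_a\sum_{i=1}^m x_i(x_i-c)^2\\
&=2\,\E_a\big[(S_3-cS_2)-c(S_2-cS)\big]\\
&\le2\Big(1+\frac ca\Big)\E_aB.
\end{aligned}
\end{equation}

Since $N\ge1$, the bounds \eqref{momB} give $\E_aB\le2\kappa N^2$ and
$\E_aB^2\le24\kappa^2N^4$. For the Laguerre law, \eqref{second} therefore says
that $\E_\infty T^2\le4\kappa N^2$. For finite $a\ge1$ we have $c<a+1\le2a$,
because $r<a_2+1$. We also have $T^2\le2(T+B/a)T+B^2/a^2$, the difference of the
two sides being $(T+B/a)^2$. Hence, by \eqref{second},
$$\E_aT^2\le12\,\E_aB+\frac{\E_aB^2}{a^2}
\le24\kappa N^2+\frac{24\kappa^2N^4}{a^2}.$$
Now \eqref{gap} and the Cauchy-Schwarz inequality give
\begin{align*}
\frac{\kappa_0^2N^4}{a^2}\le\Big(\int T(\rho_a-\rho_\infty)\,dx\Big)^2
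&\le\int|\rho_a-\rho_\infty|\,dx\cdot\int T^2(\rho_a+\rho_\infty)\,dx\\
&\le\|P_a-P_\infty\|_{\rm TV}\cdot28\kappa^2N^2\Big(1+\frac{N^2}{a^2}\Big).
\end{align*}
Rearranging gives \eqref{lower}.\hfill$\square$

\section{Proof of Theorem \ref{main}}\label{sec:thm}

\subsection{Proof of (i) of Theorem \ref{main}.}

Suppose that $N=a_1m=o(a_2)$. Then $r<a_1+1=o(a_2)$, so \eqref{upper} applies for
large $a_2$, and its right side is $O\big(N(N+1)/a_2^2\big)=o(1)$. Thus the
Kullback-Leibler distance tends to zero. By \eqref{pinsker}, so does the total
variation distance.\hfill$\square$

\subsection{Proof of (ii) of Theorem \ref{main}.}

Choose $\delta>0$ such that $N\ge\delta a_2$ for all large $a_2$. For large $a_2$
we then have $a\ge1$, $N\ge1$ and $a\le N+a_2\le(1+\delta^{-1})N$. By
\eqref{lower},
$$\liminf_{a_2\to\infty}\|\Law(2a\lambda)-\Law(\mu)\|_{\rm TV}
\ge\frac{\kappa_0^2}{28\kappa^2}\cdot\frac{1}{1+(1+\delta^{-1})^2}>0.$$
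By \eqref{pinsker}, the Kullback-Leibler distance also stays away from
zero.\hfill$\square$

\end{document}
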